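\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A short proof and a correction of the data-driven invariant subspace bound for switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Berger, Jungers and Wang, which certifies from random one-step trajectories that the matrices of a switched linear system are nearly block-triangular in a computed basis.
The theorem consists of two inequalities.
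We replace its geometric proof by three elementary steps on Gaussian vectors, and we also prove the scenario bound that it needs.
The first inequality is obtained in a stronger form, with no dependence on the skewness of the Lyapunov matrix.
The second inequality is false as printed: in every dimension $n\geq3$, we give a system for which it fails with probability tending to one.
We prove it with a corrected skewness factor, which is never larger than the one obtained by repairing the original argument, and whose exponent cannot be lowered.
\end{abstract}

\section{Introduction}

A Lyapunov function fitted to finitely many trajectories is only known to behave well on those trajectories.
For switched linear systems, Kenanian et al.\ \cite{kenanian} showed how to turn it into a guarantee on the system in two stages.
Scenario optimization first shows that the Lyapunov inequality fails on a set of small measure.
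A geometric argument then converts this measure into a bound on the system matrices.
See \cite{quasiconvex,vuille} for later developments.

Berger, Jungers and Wang \cite{bjw} extended this scheme to degenerate quadratic Lyapunov functions, whose kernel is a candidate invariant subspace.
Their main result \cite[Theorem~5]{bjw} bounds the lower-left and lower-right blocks of each system matrix in a basis adapted to the kernel.%
\footnote{All statements and numbers quoted from \cite{bjw} refer to its arXiv version.}
The geometric stage of their proof uses a notion of homogeneous set, a convexity argument, an integration formula on the sphere, a slicing lemma, and a quoted estimate on how linear maps distort the spherical measure.
We know of no other proof.

The proof given here uses none of these intermediate results.
We take the state to be Gaussian, so that its components in the kernel and in the orthogonal complement are independent.
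Changing the sign of the first component separates the two blocks.
Each block is then bounded by looking along one singular vector, after a one-line comparison of densities for the lower-right block.
The closest earlier result is \cite[Theorem~15]{kenanian}, restated in \cite[Proposition~9]{vuille}.
It treats positive definite Lyapunov matrices through convex hulls and spherical caps, and the factor $\kappa$ below is its factor, computed on the nonzero eigenvalues.
The change of sign is the classical symmetrization device of probability theory; it is applied to measurement noise in \cite[Lemma~21]{vuille}.
The scenario stage is not new, and our proof of it adapts arguments of Campi and Garatti \cite{exact,wait}.

One point of the statement has to change.
The printed bound on the lower-right block is false for every $n\geq3$, as we show by a counterexample.
We therefore prove that bound with a corrected factor, and recover the printed form when, for instance, the Lyapunov matrix has rank at most two or has equal nonzero eigenvalues.
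The bound on the lower-left block, which measures the distance to block-triangular form, is proved in all cases and improved.

\emph{Outline.}
Section~\ref{sec-main} sets up the problem, states the two ingredients and deduces the main result.
Section~\ref{sec-counter} contains the counterexample.
The two ingredients are proved in the Appendix.

\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces (zero for an empty matrix), and $\|\cdot\|_F$ for the Frobenius norm.
The coordinates of $x\in\R^n$ are $x^{(1)},\ldots,x^{(n)}$, the canonical basis is $e_1,\ldots,e_n$, and $[M]=\{1,\ldots,M\}$.
The set of symmetric positive semidefinite (PSD) $n\times n$ matrices with trace one is $\calP$.

\section{Problem setting and main result}\label{sec-main}

\subsection{Switched linear systems and the sampled problem}

Let $n\geq2$, $\calQ=[Q]$ and $A_1,\ldots,A_Q\in\R^{n\times n}$.
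The system is
\begin{equation}\label{eq-system}
\xi(t+1)=A_{\sigma(t)}\xi(t),\qquad\sigma(t)\in\calQ.
\end{equation}
Let $\mathbb{P}_\circ$ be the law of $z=(x,q)$, where $x$ is uniform on the unit sphere of $\R^n$ and $q$ is independent and uniform on $\calQ$.
The data are the pairs $(x_i,A_{q_i}x_i)$, where $z_i=(x_i,q_i)$, $i\in[N]$, are i.i.d.\ with law $\mathbb{P}_\circ$.
Fix $\gamma>0$ and put
\[
f_z(P)=(A_qx)^\top P(A_qx)-\gamma^2x^\top Px,
\]
which is linear in $P$.
The problem solved in \cite{bjw} is
\begin{equation}\label{eq-optim}
\min_{P\in\calP}\ \|P\|_F^2\quad\text{s.t.}\quad f_{z_i}(P)\leq0\quad\forall\,i\in[N].
\end{equation}
If it is feasible, it has a unique solution $P^\star$, by compactness and strict convexity.

Any nonzero PSD matrix $P$ can be written as
\begin{equation}\label{eq-decomp}
P=U\begin{bmatrix}0&0\\0&\Lambda^2\end{bmatrix}U^\top,\quad\Lambda=\diag(\lambda_1,\ldots,\lambda_{n-r}),
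\end{equation}
with $U$ orthogonal, $r=\dim\ker P$ and $\lmin=\min_j\lambda_j>0$.
We partition the system matrices in the same way:
\[
U^\top A_qU=\begin{bmatrix}A_q^{(11)}&A_q^{(12)}\\A_q^{(21)}&A_q^{(22)}\end{bmatrix},\qquad A_q^{(11)}\in\R^{r\times r}.
\]
Thus $\ker P$ is invariant for \eqref{eq-system} exactly when all the blocks $A_q^{(21)}$ vanish.

\subsection{From the violation probability to the blocks}

\begin{definition}
For $P$ as in \eqref{eq-decomp}, the \emph{violation probability} is $V(P)=\mathbb{P}_\circ\{z:f_z(P)>0\}$.
We also set
\[
\kappa(P)=\prod_{j=1}^{n-r}\frac{\lambda_j}{\lmin},\qquad
\chi(P)=\frac1{\lmin^2}\prod_{j=1}^{n-r}\lambda_j^{2/n}.
\]
\end{definition}

Since the nonzero eigenvalues of $P$ are the $\lambda_j^2$, the number $\chi(P)$ is the \emph{skewness} of \cite[Definition~1]{bjw}.

\begin{definition}
Let $w_1,\ldots,w_n$ be independent standard Gaussian variables.
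The function
\[
\phi(t)=\Pr\{w_2^2+\cdots+w_n^2<t^2w_1^2\}
\]
is an increasing bijection from $[0,\infty)$ to $[0,1)$.
We set $\epsilon(\eta)=\phi^{-1}(2\eta)$ for $0\leq\eta<\frac12$, and $\epsilon(\eta)=\infty$ for $\eta\geq\frac12$.
\end{definition}

This is the accuracy parameter of \cite{bjw}.
Indeed, $\sum_{j\geq2}w_j^2/\sum_{j\geq1}w_j^2$ has the beta law with parameters $(\frac{n-1}2,\frac12)$.
If $I$ is its distribution function, then $\phi(t)=I(t^2/(1+t^2))$.
Hence, for $\eta<\frac12$,
\[
\epsilon(\eta)=\sqrt{\bar s^{-2}-1},\qquad\bar s=\sqrt{1-I^{-1}(2\eta)}.
\]

The following deterministic statement replaces the whole geometric stage of \cite{bjw}.

\begin{theorem}\label{thm-blocks}
Let $P$ be as in \eqref{eq-decomp}, with $\|P\|\leq1$ and $V(P)\leq\delta$.
Then, for all $q\in\calQ$,
\begin{align*}
\|\Lambda A_q^{(21)}\|&\leq\gamma\,\epsilon(Q\delta),\\
\|\Lambda A_q^{(22)}\Lambda^{-1}\|&\leq\gamma\sqrt{1+\epsilon(Q\kappa(P)\delta)^2}.
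\end{align*}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app-blocks}.
\end{proof}

\subsection{Scenario bound on the violation probability}

Let $k=\frac{n(n+1)}2$, $\beta\in(0,1)$ and $N>k$; for $N\leq k$, the theorem of \cite{bjw} asserts nothing.
For $0\leq s\leq k$ and $v\in[0,1)$, let
\[
\Phi_s(v)=\frac\beta N\sum_{M=0}^{N-1}\frac{\binom Ms}{\binom Ns}(1-v)^{M-N},
\]
where $\binom Ms=0$ if $M<s$.
This function increases from $\Phi_s(0)\leq\beta$ to infinity.
We define $\bar\epsilon\in(0,1)$ by
\begin{equation}\label{eq-epsbar}
\Phi_k(\bar\epsilon)=1.
\end{equation}
After multiplication by $\binom Nk(1-\bar\epsilon)^{N-k}$, this is the equation that defines $\bar\epsilon(k)$ in \cite{bjw}.

\begin{theorem}\label{thm-scenario}
The probability that \eqref{eq-optim} is feasible and $V(P^\star)>\bar\epsilon$ is at most $\beta$.
\end{theorem}

\begin{proof}
In \cite{bjw}, this is deduced from two general theorems, taken from \cite{risk} and \cite{calafiore}.
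Appendix~\ref{app-scenario} gives a direct proof.
\end{proof}

\subsection{Main result}

\begin{theorem}[Main result]\label{thm-main}
With probability at least $1-\beta$, either \eqref{eq-optim} is infeasible, or every decomposition \eqref{eq-decomp} of $P^\star$ satisfies, for all $q\in\calQ$,
\begin{align}
\|\Lambda A_q^{(21)}\|&\leq\gamma\,\epsilon(Q\bar\epsilon),\label{eq-main1}\\
\|\Lambda A_q^{(22)}\Lambda^{-1}\|&\leq\gamma\sqrt{1+\epsilon(Q\kappa(P^\star)\bar\epsilon)^2}.\label{eq-main2}
\end{align}
\end{theorem}

\begin{proof}
Since $P^\star$ is PSD with trace one, $\|P^\star\|\leq1$.
Outside the event of Theorem~\ref{thm-scenario}, apply Theorem~\ref{thm-blocks} with $\delta=\bar\epsilon$.
\end{proof}

The inequalities asserted in \cite[Theorem~5]{bjw} are
\begin{align}
\|\Lambda A_q^{(21)}\|&\leq\gamma\,\epsilon(\eta),\label{eq-old1}\\
\|\Lambda A_q^{(22)}\Lambda^{-1}\|&\leq\gamma\sqrt{1+\epsilon(\eta)^2},\label{eq-old2}
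\end{align}
where $\eta=Q\chi(P^\star)\bar\epsilon$ is assumed to be less than $\frac12$.
They compare with Theorem~\ref{thm-main} as follows.

\begin{corollary}\label{cor-compare}
Write $\kappa=\kappa(P^\star)$ and $\chi=\chi(P^\star)$.
Whenever \eqref{eq-main1} and \eqref{eq-main2} hold:
\begin{enumerate}
\item inequality \eqref{eq-old1} holds;
\item inequality \eqref{eq-old2} holds with $\chi^{n/2}$ in place of $\chi$;
\item inequality \eqref{eq-old2} holds unchanged if $\kappa\leq\chi$.
This is so if the nonzero eigenvalues of $P^\star$ are equal, or if $P^\star$ has rank at most two, and hence always if $n=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
As $\lmin\leq1$, we have $\chi^{n/2}=\kappa\lmin^{-r}\geq\kappa\geq1$.
The three inequalities follow because $\epsilon(\cdot)$ is nondecreasing.
If the nonzero eigenvalues are equal, then $\kappa=1\leq\chi$.
If the rank is two, then $\kappa=\lambda_1\lambda_2/\lmin^2\leq(\lambda_1\lambda_2)^{2/n}/\lmin^2=\chi$.
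\end{proof}

\begin{remark}
The discrepancy comes from the last lemma in the appendix of \cite{bjw}.
It states that a linear map with singular values $\sigma_1\geq\cdots\geq\sigma_n>0$ multiplies the spherical measure by at most $(\prod_j\sigma_j/\sigma_n^n)^{1/n}$.
The valid factor, used in \cite{kenanian,quasiconvex,vuille}, is $\prod_j\sigma_j/\sigma_n^n$, without the root.
For the change of coordinates in \cite{bjw}, this factor equals $\chi^{n/2}$.
So item~2 is the statement that the original argument leads to once the lemma is corrected, and \eqref{eq-main2} improves its factor by $\lmin^r$.
The two applications in \cite{bjw} take $P$ to be an orthogonal projector.
Then $\kappa=\chi=1$, so the correction does not affect them.
\end{remark}

\section{A counterexample to the original factor}\label{sec-counter}

We now show that \eqref{eq-old2} cannot be proved in general.
Let $n\geq3$, $\gamma=1$, $Q=n-2$ and
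\begin{equation}\label{eq-example}
A_j=I_n+e_je_j^\top\quad(1\leq j\leq n-3),\qquad A_Q=2e_ne_n^\top.
\end{equation}
For $n=3$, this is the single matrix $\diag(0,0,2)$.
For $n\geq4$, the other modes force $P^\star$ to have a nontrivial kernel.

\begin{proposition}\label{pro-counter}
Fix $\beta,a\in(0,1)$.
For the system \eqref{eq-example}, the following hold together with probability tending to one as $N\to\infty$:
\begin{enumerate}
\item $P^\star$ exists, and its kernel is the invariant subspace spanned by $e_1,\ldots,e_{n-3}$;
\item $\eta=Q\chi(P^\star)\bar\epsilon<\frac12$, and \eqref{eq-old2} fails for $q=Q$;
\item \eqref{eq-main2} fails for $q=Q$ if $\kappa(P^\star)$ is replaced by $\kappa(P^\star)^a$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=1/(N\log N)$, with $N$ so large that $p<\frac16$.

\emph{Step 1: Every feasible $P$ vanishes on $e_1,\ldots,e_{n-3}$.}
With probability tending to one, each mode is sampled at some point of each of the $2^n$ open orthants.
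For $j\leq n-3$, the constraint given by $(x,j)$ reads
\[
3P_{jj}(x^{(j)})^2+2x^{(j)}\sum_{l\neq j}P_{jl}x^{(l)}\leq0.
\]
Choose a sample of mode $j$ with $x^{(j)}>0$ and $P_{jl}x^{(l)}\geq0$ for all $l\neq j$.
This gives $P_{jj}\leq0$, and so $Pe_j=0$ because $P$ is PSD.

\emph{Step 2: A feasible matrix.}
Let
\[
P_0=\diag\big(0,\ldots,0,\tfrac{1-p}2,\tfrac{1-p}2,p\big)\in\calP.
\]
It satisfies the constraints of the modes $j\leq n-3$ with equality.
Let $c_i=|x_i^{(n)}|/\|(x_i^{(n-2)},x_i^{(n-1)},x_i^{(n)})\|$.
This is the absolute value of a coordinate of a uniform point of the unit sphere of $\R^3$, so it is uniform on $[0,1]$.
The constraint given by $(x_i,Q)$ holds at $P_0$ if and only if
\[
4pc_i^2\leq\tfrac{1-p}2(1-c_i^2)+pc_i^2,\quad\text{that is,}\quad c_i^2\leq\tfrac{1-p}{1+5p}.
\]
The condition $c_i\leq1-6p$ is sufficient.
Hence $P_0$ is feasible with probability at least $1-6pN=1-6/\log N$.

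\emph{Step 3: The optimal matrix.}
Assume from now on that the events of Steps 1 and 2 occur.
Then $P^\star=\diag(0,S)$, where $S$ is a $3\times3$ PSD matrix with trace one.
Its smallest eigenvalue $\nu\in[0,\frac13]$ satisfies
\[
\nu^2+\tfrac12(1-\nu)^2\leq\|P^\star\|_F^2\leq\|P_0\|_F^2=p^2+\tfrac12(1-p)^2.
\]
As $t\mapsto t^2+\frac12(1-t)^2$ is strictly decreasing on $[0,\frac13]$, we get $\nu\geq p>0$.
This proves item~1.
Since $\lmin^2=\nu$ and all $\lambda_j\leq1$, it also gives
\begin{equation}\label{eq-growth}
\chi(P^\star)\leq p^{-(1-1/n)},\qquad\kappa(P^\star)\leq p^{-1}.
\end{equation}

\emph{Step 4: Failure of the bounds.}
Keeping only the term $M=k$ in \eqref{eq-epsbar} gives $(1-\bar\epsilon)^{N-k}\geq\beta N^{-k-1}$, so $\bar\epsilon=O(N^{-1}\log N)$.
Thus $p^{-b}\bar\epsilon\to0$ for every $b<1$.
By \eqref{eq-growth}, both $\eta$ and $Q\kappa(P^\star)^a\bar\epsilon$ are bounded by deterministic sequences tending to zero.
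The right-hand sides of the bounds in items 2 and 3 therefore tend to $1$.
However, by item~1, $\Lambda A_Q^{(22)}\Lambda^{-1}$ is similar to $\diag(0,0,2)$, so its norm is at least $2$.
\end{proof}

\section{Conclusions}

Once the violation probability is bounded, the near block-triangularization of \cite{bjw} follows from a change of sign, a comparison of Gaussian densities and one singular vector per block.
This proof also shows where the conditioning of the Lyapunov matrix matters.
It plays no role in the bound on $\Lambda A_q^{(21)}$.
It enters the bound on $\Lambda A_q^{(22)}\Lambda^{-1}$ through $\kappa$, which can be replaced neither by $\chi$ nor by a smaller power of $\kappa$ when $n\geq3$.

Since Theorem~\ref{thm-blocks} does not depend on how $P$ was computed, it can be combined with other estimates of the violation probability, such as the sharp scenario bounds of \cite{foundations}.

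\appendices

\section{Proof of Theorem~\ref{thm-blocks}}\label{app-blocks}

Fix $q\in\calQ$ and write $\kappa=\kappa(P)$,
\[
B=\gamma^{-1}\Lambda A_q^{(21)},\qquad C=\gamma^{-1}\Lambda A_q^{(22)}\Lambda^{-1}.
\]
Let $g\in\R^r$ and $h\in\R^{n-r}$ be independent standard Gaussian vectors, and let $x=U[g^\top,h^\top]^\top$.
Then
\[
f_{(x,q)}(P)=\gamma^2\big(\|Bg+C\Lambda h\|^2-\|\Lambda h\|^2\big).
\]
The sign of this quantity depends only on $x/\|x\|$, which is uniform on the sphere.
As mode $q$ has probability $1/Q$,
\[
\Pr\{\|Bg+C\Lambda h\|>\|\Lambda h\|\}\leq Q\delta.
\]

\emph{Step 1: Separating the blocks.}
The pair $(-g,h)$ has the same law as $(g,h)$.
So, outside an event of probability at most $2Q\delta$, both vectors $C\Lambda h\pm Bg$ have norm at most $\|\Lambda h\|$.
Their half-difference and half-sum then obey the same bound.
Hence
\begin{align}
\Pr\{\|Bg\|>\|\Lambda h\|\}&\leq2Q\delta,\label{eq-B}\\
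\Pr\{\|C\Lambda h\|>\|\Lambda h\|\}&\leq2Q\delta.\label{eq-C}
\end{align}

\emph{Step 2: The lower-left block.}
We may assume that $r\geq1$.
Let $b$ be a unit right singular vector of $B$ for its largest singular value, so that $\|Bg\|\geq\|B\|\,|b^\top g|$.
The variable $b^\top g$ is standard Gaussian and independent of $h$, which has at most $n-1$ coordinates.
Since $\|\Lambda h\|\leq\|h\|$, \eqref{eq-B} gives
\[
\phi(\|B\|)\leq\Pr\{\|h\|<\|B\|\,|b^\top g|\}\leq2Q\delta.
\]
Thus $\|B\|\leq\epsilon(Q\delta)$.

\emph{Step 3: The lower-right block.}
With $\rho_j=\lambda_j/\lmin\geq1$, the density of $\Lambda h/\lmin$ at $y$ is
\[
\prod_j\frac{e^{-(y^{(j)})^2/(2\rho_j^2)}}{\rho_j\sqrt{2\pi}}\geq\frac1\kappa\prod_j\frac{e^{-(y^{(j)})^2/2}}{\sqrt{2\pi}}.
\]
Integrating over the cone $\{y:\|Cy\|>\|y\|\}$ and using \eqref{eq-C}, we get $\Pr\{\|Ch\|>\|h\|\}\leq2Q\kappa\delta$.

We may assume that $\|C\|^2=1+t^2$ with $t>0$.
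Let $c$ be a unit right singular vector of $C$ for its largest singular value, and let $h'=h-(c^\top h)c$.
Then $h'$ is standard Gaussian in a space of dimension at most $n-1$, and is independent of $c^\top h$.
If $\|h'\|<t|c^\top h|$, then $\|h\|^2<(1+t^2)(c^\top h)^2\leq\|Ch\|^2$.
Therefore
\[
\phi(t)\leq\Pr\{\|h'\|<t|c^\top h|\}\leq2Q\kappa\delta,
\]
and so $t\leq\epsilon(Q\kappa\delta)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm-scenario}}\label{app-scenario}

We count active constraints as in \cite{wait}.
Degeneracy is removed by a random relaxation, a variant of the ``heating'' of constraints in \cite{exact}.

\emph{Step 1: Relaxation.}
Let $u,u_1,\ldots,u_N$ be uniform on $[0,1]$ and let $z$ have law $\mathbb{P}_\circ$, all independent of each other and of the sample.
Fix $\tau>0$ and let $V_\tau(P)=\Pr_{z,u}\{f_z(P)\geq\tau u\}$.
For $J\subseteq[N]$, let $P_J$ be the minimizer of $\|P\|_F^2$ over $\calP$ subject to $f_{z_i}(P)\leq\tau u_i$ for $i\in J$, when this problem is feasible.
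Call $J$ \emph{tight} if $P_J$ exists and satisfies all these constraints with equality.

Almost surely, every tight set has fewer than $k$ elements.
Indeed, condition on the $z_i$.
If $J$ is tight, then $(\tau u_i)_{i\in J}$ lies in the image of $\calP$ under a fixed linear map.
Since $\calP$ has dimension $k-1$, this image is a null set when $|J|\geq k$.

\emph{Step 2: Counting.}
Removing inactive constraints from a convex problem leaves a minimizer locally, hence globally, optimal.
So, for $J\subseteq[M]$, the matrix $P_{[M]}$ exists and has active set $J$ if and only if $J$ is tight and $P_J$ strictly satisfies the constraints in $[M]\setminus J$.
In that case $P_{[M]}=P_J$.
Given the data indexed by $J$, these strict inequalities hold with probability $(1-V_\tau(P_J))^{M-|J|}$.

For $0\leq M\leq N$, let $\pi_M$ be the probability that $P_{[M]}$ exists and $V_\tau(P_{[M]})>\bar\epsilon$.
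Define measures $F_s$ on $[0,1]$ by
\[
F_s(T)=\Pr\{[s]\text{ is tight and }V_\tau(P_{[s]})\in T\}.
\]
Summing over the possible active sets, with $0^0=1$, gives
\begin{equation}\label{eq-count}
\pi_M=\sum_{s=0}^{\min(M,k-1)}\int_{(\bar\epsilon,1]}\binom Ms(1-v)^{M-s}\,\mathrm{d}F_s(v).
\end{equation}
For $M<N$, the ratio $\binom Ms/\binom Ns$ is nonincreasing in $s$.
Hence $\Phi_s(v)\geq\Phi_k(\bar\epsilon)=1$ for $s\leq k$ and $\bar\epsilon\leq v<1$, which means that
\[
\binom Ns(1-v)^{N-s}\leq\frac\beta N\sum_{M=s}^{N-1}\binom Ms(1-v)^{M-s}.
\]
This also holds at $v=1$.
Inserting it in \eqref{eq-count}, we obtain
\[
\pi_N\leq\frac\beta N\sum_{M=0}^{N-1}\pi_M\leq\beta.
\]

\emph{Step 3: Removing the relaxation.}
Write $P^\tau$ for $P_{[N]}$, and let $\tau\to0$ along a sequence.
Suppose that \eqref{eq-optim} is feasible.
Then $P^\tau$ exists and $\|P^\tau\|_F\leq\|P^\star\|_F$.
Every limit point of $P^\tau$ is feasible for \eqref{eq-optim}, and so equals $P^\star$ by uniqueness.
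As $\calP$ is compact, $P^\tau\to P^\star$.
If $f_z(P^\star)>0$, then $f_z(P^\tau)\geq\tau$ for all small $\tau$, so Fatou's lemma gives $\liminf V_\tau(P^\tau)\geq V(P^\star)$.

Thus, on the event of the theorem, $P^\tau$ exists and $V_\tau(P^\tau)>\bar\epsilon$ for all small $\tau$.
By Step~2 and Fatou's lemma again, this event has probability at most $\beta$.\hfill$\square$

\end{document}
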